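# Best Responses Are Earliest Arrival Flows: A Short Proof for Oligopolistic Packet Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an oligopolistic competitive packet routing game, each player sends several packets through a network with integral transit times and capacities, and a global priority list on the players settles conflicts. Peis, Tauer, Timmermans and Vargas Koch showed that best responses correspond to earliest arrival flows in the capacities left by the preceding players, where flow may wait at nodes. Hence a pure Nash equilibrium can be computed player by player in pseudo-polynomial time. We give a short, self-contained proof of this theorem from one cut argument and one exchange argument, and we recover the original running time bound. For single commodity games with positive source-sink distance, we also show that the worst-case price of anarchy for demands $k_1,\dots,k_n$, listed by priority, is exactly $\sum_i ik_i/\sum_i k_i$. This contains the known bounds $n$ and, for equal demands, $(n+1)/2$.

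**Keywords and phrases** Packet Routing Games, Earliest Arrival Flows, Nash Equilibrium, Price of Anarchy

## 1 Introduction

When several fleet operators share a road network, each of them routes her own vehicles and cares only about their arrival times. Peis, Tauer, Timmermans and Vargas Koch [8] model this situation by *oligopolistic competitive packet routing games*. Every player chooses a simple path and a release time for each of her packets. Packets then move whenever they can, and scarce capacity goes to the player with the higher priority.

The main theorem of [8] (Theorem 4 with Corollary 5) identifies the best responses of a player with earliest arrival flows and derives an algorithm for computing an equilibrium. Two things have to be shown. First, an earliest arrival flow exists in the time-varying capacities that the preceding players leave behind. Second, the player can actually play it. The second point needs care, because a flow may revisit nodes and wait at will, whereas a packet in the game may do neither.

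### Contributions

In Section 3 we prove the theorem for arbitrary sources, sinks and demands. The proof in [8] combines an equivalence of objectives due to Jarvis and Ratliff [5], Tjandra's algorithm for time-varying capacities [11], and a rule for choosing the augmenting paths of that algorithm so that no cycles arise. We use only residual networks and path decomposition of static flows. A cut bounds each arrival time from below, and an exchange of path suffixes turns *any* flow into a strategy that is at least as fast. The exchange also shows that a best response never needs positive release times.

In Sections 4 and 5 we deduce the price of anarchy bounds of [8] for games with a common source and sinks at positive distance from it. For single commodity games, one chain of inequalities replaces the two separate proofs for general and for equal demands, and it is tight for every demand vector. We do not revisit the results of [8] on social optima and the price of stability, or its algorithm for selecting worst-case instances.

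### Related Work

Routing games over time with priority policies were studied by Hoefer et al. [4]. Harks et al. [3] analyze the present model with one packet per player, and Scheffler et al. [9] attach the priorities to edges. Competitive flows over time are also the subject of the thesis [12]. Our comparison is with the published proof in [8].

Time-expanded networks are due to Ford and Fulkerson [1]. Earliest arrival flows go back to Gale [2], and algorithms for them to Wilkinson [13] and Minieka [7]; see [10] for a survey. Lemma 3 below is classical, and we include its augmenting path proof to be self-contained. Erasing cycles and switching two paths at a common point are standard devices as well (see, e.g., [6] for switching). Our contribution in Section 3 is to combine them in Lemma 4. The postponement argument of Lemma 7 and the Braess-type networks in Examples 9 and 11 are adapted from [8].

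## 2 Preliminaries

### The Model

Let $G=(V,E)$ be a directed graph without isolated nodes. Each edge $e$ has an integral transit time $\tau_e\ge0$ and an integral capacity $u_e\ge1$. The players $1,\dots,n$ are numbered by decreasing priority. Player $i$ has $k_i\ge1$ packets, a source $s_i$, and a sink $t_i\ne s_i$ that is reachable from $s_i$. Her *strategy* is a list of $k_i$ simple $s_i$-$t_i$-paths, each with a release time in $\mathbb N_{\ge0}$.

A *slot* is a pair $(e,\theta)\in E\times\mathbb N_{\ge0}$. A packet uses this slot if it enters $e$ at time $\theta$, and at most $u_e$ packets may do so. A strategy profile $x$ is *embedded* one packet at a time, in the order of the players and then of their lists. A packet starts at its release time. On reaching the tail of the next edge of its path, it takes the earliest slot of that edge that still has capacity.

The cost $C_i(x)$ of player $i$ is the sum of the arrival times of her packets, and the social cost is $C(x)=\sum_iC_i(x)$. A *best response* minimizes $C_i$ when the other strategies are fixed. In a *pure Nash equilibrium* every player plays a best response. The *price of anarchy* (PoA) is the largest social cost of such an equilibrium divided by the smallest social cost of any profile.

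We write $c_i(e,\theta)$ for the capacity of the slot $(e,\theta)$ that remains after embedding players $1,\dots,i-1$.

### Flows over time and earliest arrival flows

Fix nodes $s\neq t$ with $t$ reachable from $s$. Fix also integral slot capacities $c(e,\theta)\ge0$ that are positive for all large $\theta$. We describe integral flows over time by their path decompositions.

▶ **Definition 1.** A *trip* is a sequence of slots $(e_1,\theta_1),\dots,(e_r,\theta_r)$ such that $e_1,\dots,e_r$ is an $s$-$t$-walk and $\theta_h+\tau_{e_h}\le\theta_{h+1}$ for all $h<r$. It *arrives* at time $\theta_r+\tau_{e_r}$. A *$c$-flow of value $k$* is a family $f$ of $k$ trips that together use each slot $(e,\theta)$ at most $c(e,\theta)$ times. Its sorted arrival times are $a_1(f)\le\dots\le a_k(f)$. We call $f$ an *earliest arrival flow* (EAF) if $a_\ell(f)\le a_\ell(g)$ for all $\ell$ and all $c$-flows $g$ of value $k$.

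Equivalently, an EAF maximizes the number of trips that have arrived by time $\theta$, for every $\theta$. Trips may wait at nodes. As in the proof of [8, Theorem 4], this has to be allowed once capacities vary over time.

The *time-expanded network* with horizon $T$ has a node $(v,\theta)$ for each $v\in V$ and $0\le\theta\le T$. A slot $(e,\theta)$ with $e=(v,w)$ and $\theta+\tau_e\le T$ becomes an arc from $(v,\theta)$ to $(w,\theta+\tau_e)$ of capacity $c(e,\theta)$. Waiting arcs of infinite capacity lead from $(v,\theta)$ to $(v,\theta+1)$. A trip arriving at time $\theta\le T$ gives a walk from $(s,0)$ to $(t,\theta)$, and every such walk gives a trip arriving by time $\theta$.

Simply listing the paths of an EAF does not always give a best response.

▶ **Example 2.** Two consecutive edges $e,e'$ of transit time zero are followed by two parallel edges $b,b'$ of transit time one. The slots $(e,0),(e,1),(e',1),(e',2),(b,1),(b',2)$ have capacity one, and all other slots up to time 10 have capacity zero. The trips $(e,0),(e',2),(b',2)$ and $(e,1),(e',1),(b,1)$ form an EAF. If their paths are embedded in this order, the first packet takes $(e',1)$, and the second packet misses $(b,1)$.

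## 3 Existence of Nash equilibria

We first construct an EAF and then show how to play it.

▶ **Lemma 3.** *For every $k$ there is an earliest arrival $c$-flow of value $k$.*

**Proof.** Choose a horizon $T$ by which some $c$-flow of value $k$ has arrived, and start with the zero flow in the time-expanded network. For $\ell=1,\dots,k$, let $R$ be the set of nodes reachable from $(s,0)$ in the residual network. Let $a_\ell$ be minimal with $(t,a_\ell)\in R$, and augment one unit from $(s,0)$ to $(t,a_\ell)$.

Before the $\ell$-th augmentation, all arcs leaving $R$ are saturated and no arc entering $R$ carries flow. The total capacity of the arcs leaving $R$ thus equals the net outflow of $R$, which is at most $\ell-1$. So in any $c$-flow, at most $\ell-1$ trips end at copies of $t$ outside $R$. By the choice of $T$, the set $R$ therefore contains a copy of $t$, and $a_\ell$ is well defined. By the choice of $a_\ell$, at most $\ell-1$ trips arrive before time $a_\ell$. Hence $a_\ell(g)\ge a_\ell$ for every $c$-flow $g$ of value $k$.

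The final static flow decomposes into $k$ trips whose arrival times sum to at most $a_1+\dots+a_k$. These trips must meet all $k$ lower bounds with equality, so they form an EAF. ◀

▶ **Lemma 4.** *For every $c$-flow $f$ of value $k$ there is a list of $k$ simple $s$-$t$-paths whose embedding $g$ into the capacities $c$, with all release times zero, satisfies $a_\ell(g)\le a_\ell(f)$ for all $\ell$.*

**Proof.** We modify $f$, without increasing any $a_\ell(f)$, until its first trip is the embedding of a simple path. Subtracting this trip from $c$ and applying induction to the other trips then proves the lemma.

Write the first trip as a concatenation $AB$, where $A$ is the embedding of a simple path that starts in $s$ at time zero. Initially $A$ is empty. While $B$ is nonempty, let $(e,\theta)$ be its first slot. Let $(e,\theta')$ be the slot that the embedding rule selects on $e$ after $A$. Then $\theta'\le\theta$, since $(e,\theta)$ is a candidate. We perform two steps.

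1. *If $\theta'<\theta$, make $(e,\theta')$ the first slot of $B$.* If no trip uses $(e,\theta')$, substitute it for $(e,\theta)$. Otherwise some trip has the form $A'B'$, where $B'$ begins with $(e,\theta')$. This is not the first trip, because $A$ is a simple path ending at the tail of $e$ and $B$ has no slot before time $\theta$. Both $A$ and $A'$ reach the tail of $e$ by time $\theta'$. We may therefore replace $AB$ and $A'B'$ by $AB'$ and $A'B$, which uses the same slots and interchanges two arrival times.

2. *Move $(e,\theta')$ from $B$ to $A$.* If this closes a cycle in $A$, delete the cycle and let the trip wait instead. What remains of $A$ is then a prefix of the previous $A$.

After both steps $f$ is still a $c$-flow, no $a_\ell(f)$ has increased, and $A$ is again the embedding of a simple path. The number of slots of $f$ outside $A$, counted with multiplicity, has dropped by one. So the process ends with $B$ empty. ◀

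▶ **Theorem 5.** *Fix the strategies of all players except $i$ in an oligopolistic competitive packet routing game. A strategy of player $i$ is a best response if and only if its embedding is an $s_i$-$t_i$-EAF of value $k_i$ for the capacities $c_i$. Such an EAF exists, and each of them can be converted into a best response with the same arrival times.*

**Proof.** By Lemma 3 there is an EAF. Let $f$ be any such flow. The embedding of a strategy of player $i$ is a $c_i$-flow of value $k_i$. Its cost is therefore at least $\sum_\ell a_\ell(f)$, with equality exactly if it is an EAF. Lemma 4 converts $f$ into a strategy that attains this bound. ◀

Let $S_i'$ be the earliest time at which a trip from $s_i$ can arrive at $t_i$ within the capacities $c_i$. This is the length of a shortest path in the network left by the preceding players.

▶ **Corollary 6.** *Every oligopolistic competitive packet routing game has a pure Nash equilibrium. One can be found by computing an EAF for each player in the order of priority, in total time $O\big(|E|\,|V|\sum_i(S_i'+k_i)^2k_i\big)$.*

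**Proof.** For $i=1,\dots,n$, choose a best response as in Theorem 5. Later choices do not change $c_i$, so the result is an equilibrium. The operations are counted in Appendix A. ◀

## 4 Efficiency in single commodity games

From now on all players have the same source $s$. Let $d(v)$ be the distance from $s$ to $v$ with respect to $\tau$, and put $S_i=d(t_i)$. We assume $S_i\ge1$ for all $i$, which ensures that the optimal social cost is positive.

Let $b_{i,1}\le\dots\le b_{i,k_i}$ be the arrival times of an EAF for player $i$ in the empty network, and let $B_i$ be their sum. Following [8], we call $q_i=b_{i,k_i}-S_i+1$ her *arrival spread*. Put $D_i=q_1+\dots+q_{i-1}$ and $K=k_1+\dots+k_n$. The next lemma is Theorem 14 of [8]. It allows distinct sinks, and we use it again in Section 5.

▶ **Lemma 7.** *In every pure Nash equilibrium $x$ of a single source game, the $\ell$-th arrival time of player $i$ is at most $b_{i,\ell}+D_i$. In particular, $C_i(x)\le B_i+k_iD_i$.*

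**Proof.** Define the *lag* of a slot $(e,\theta)$ with $e=(v,w)$ as $\theta-d(v)$. A trip that arrives at $t_j$ at time $a$ uses only lags between $0$ and $a-S_j$, by the triangle inequality.

By induction on $i$, each player $j<i$ finishes by time $b_{j,k_j}+D_j=S_j+D_{j+1}-1$. So the players before $i$ use only lags below $D_i$. The EAF of player $i$ in the empty network, postponed by $D_i$, uses only lags of at least $D_i$. It is therefore a $c_i$-flow, and by Theorem 5 her arrival times in $x$ are no later than those of this flow. ◀

▶ **Theorem 8.** *In a single commodity game with source-sink distance at least one,*
$$\mathrm{PoA}\le\frac1K\sum_{i=1}^n i\,k_i .$$
*In particular $\mathrm{PoA}\le n$, and $\mathrm{PoA}\le\frac12(n+1)$ if all demands are equal.*

**Proof.** Let $a_1\le\dots\le a_K$ be the arrival times of an EAF of value $K$ in the empty network, and put $Z(p)=a_1+\dots+a_p$. Every profile has social cost at least $Z(K)$. The $k_j$ earliest trips of this EAF form a flow of value $k_j$. Hence $B_j\le Z(k_j)$ and, as $S_j\ge1$, also $q_j\le b_{j,k_j}\le a_{k_j}$.

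Put $r_j=k_j+\dots+k_n$. For every equilibrium $x$, Lemma 7 gives
$$C(x)\le\sum_j\big(B_j+(r_j-k_j)\,q_j\big)\le\sum_j Z(r_j)\le\sum_j\frac{r_j}{K}\,Z(K).$$
The second inequality uses that $a_p$ is nondecreasing in $p$, and the third that the average $Z(p)/p$ is nondecreasing as well. Finally, $\sum_jr_j=\sum_i ik_i$. ◀

The bound is attained for every demand vector.

▶ **Example 9.** The *ladder* has nodes $s$, $z$ and $v_r,w_r$ for $1\le r\le K$. Its edges are $(s,v_r)$, $(v_r,w_r)$ and $(w_r,z)$ for all $r$, and $(w_r,v_{r+1})$ for $r<K$. All have capacity one and transit time zero. Every $s$-$z$-path contains a *rung* $(v_r,w_r)$. Any number $p\in\{1,\dots,K\}$ of packets can cross the ladder in one time step and fill all rungs: split the rungs into $p$ consecutive blocks and let one packet zigzag through each block.

Add an edge $(z,t)$ of transit time one and capacity $K$. Giving each packet its own rung yields the optimal social cost $K$. Now let each player $i$ release all her packets at time $i-1$ and fill all rungs. She arrives at time $i$. She cannot arrive earlier, because her predecessors fill the rungs at all times before $i-1$. This profile is an equilibrium of cost $\sum_i ik_i$.

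## 5 Efficiency in single source games

No profile gives player $i$ a cost below $B_i$. Lemma 7 therefore yields the bound of [8, Corollary 15].

▶ **Corollary 10.** *In a single source game in which all sinks have distance at least one from the source,*
$$\mathrm{PoA}\le1+\frac{\sum_ik_iD_i}{\sum_iB_i}.$$

As in [8, Theorem 16], equality can hold for any prescribed demands and spreads with $1\le q_i\le k_i$.

▶ **Example 11.** Join the node $z$ of the ladder to a private sink $t_i$ for each player by two edges. The first has transit time one and capacity one, and the second has transit time $q_i$ and capacity $k_i$. Alone in the network, player $i$ does best by sending one packet along the first edge at each of the times $0,\dots,q_i-1$, and the remaining packets along the second edge at time $0$. Her spread is thus $q_i$. With one rung per packet all players can do this simultaneously, so the optimal social cost is $\sum_iB_i$.

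Now let each player $i$ postpone this plan by $D_i$ and fill all rungs at each of her $q_i$ release times. Her predecessors fill the rungs at all times before $D_i$, so she cannot improve. This equilibrium has cost $\sum_i(B_i+k_iD_i)$.

## A Running time in Corollary 6

Let $T_i$ be the last arrival time of player $i$. We try the horizons $T=1,2,4,\dots$ in Lemma 3. The construction fails only if some set $R$ contains no copy of $t_i$, and the cut then shows that $T<T_i$. So the final horizon is $O(T_i+1)$. The graph searches, the path decomposition, and erasing the cycles of the resulting trips take time $O(k_i|E|(T_i+1))$.

The flow then has at most $k_i|V|$ slots, so Lemma 4 needs at most $k_i|V|$ rounds in total. Each round takes time $O(T_i+k_i|V|)$ by scanning the slots of one edge and the trips. Altogether the running time is
$$O\Big(|E|\sum_ik_i\,\big(T_i+k_i|V|\big)\Big).$$

It remains to express this in the parameters $m_i:=S_i'+k_i$ used in [8]. If $T_i\le m_i$ for all $i$, we are done. This can fail when sources differ, since an earlier player may occupy an edge for a long time right after the first packet of player $i$ has passed. The following averaged bound always holds and completes the proof of Corollary 6.

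▶ **Lemma 12.** *In every pure Nash equilibrium, $\sum_ik_iT_i\le32\,|V|\sum_ik_im_i^2$.*

**Proof.** Call player $i$ *late* if $T_i>16|V|m_i^2$, and call a slot $(e,\theta)$ *full* if $u_e$ packets use it. It suffices to show that late players contribute at most half of $\sum_ik_iT_i$. By Theorem 5, the earliest packet of player $i$ arrives at time $S_i'$. Let $P_i$ be its path.

Let $i$ be late. Consider the trips along $P_i$ without waiting that start at the integral times in $[T_i/2,\,T_i-S_i')$. They use disjoint slots and arrive before $T_i$. By Theorem 5, fewer than $k_i$ of them avoid all full slots. So there are at least $\lfloor T_i/2\rfloor-S_i'-k_i+1\ge T_i/2-m_i\ge T_i/4$ full slots $(e,\theta)$ with $e\in P_i$ and $\theta\ge T_i/2$. Let player $i$ pay $k_i$ to each of them.

Fix a full slot $(e,\theta)$ and put $\mu=\sqrt{\theta/(8|V|)}$. Every player $i$ who pays to this slot has $m_i\le\mu$. Thus she pays at most $\mu$, and her earliest packet enters $e$ at one of the first $\lfloor\mu\rfloor$ time steps. There are at most $u_e\mu$ such players, so the slot receives at most $u_e\mu^2=u_e\theta/(8|V|)$.

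A packet of player $j$ uses at most $|V|$ slots, none of them later than $T_j$. Hence
$$\frac14\sum_{i\text{ late}}k_iT_i\le\frac1{8|V|}\sum_{(e,\theta)\text{ full}}u_e\,\theta\le\frac18\sum_jk_jT_j,$$
as required. ◀
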